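# Expert Regret and Mixture Regret Need Not Add: Prepaid Restarts against Switching Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of restarted runs of a base algorithm are analyzed by adding two costs. The expert regret $E$ pays for relearning when runs are discarded, and the mixture regret $W$ pays for not knowing the switch times. We ask whether these costs really add when only $w$ runs may be live at once. To first order, for budgets between logarithmic and polynomial, the minimax regret is $E+W$ if lifetimes are fixed in advance, and $\max\{E,W\}$ if they may depend on the data. The algorithm stops light runs in groups whose combined weight pays for relearning. For a $1$-mixable loss, base regret $R$ and mean segment length $n$, it attains the Fixed Share bound of the unpruned pool with $1+e^R\log n$ runs. For $5\le e^R\le n$, this number is optimal up to a factor $O(R)$. In contrast, once $R$ is a sufficiently large constant, every fixed pool needs $\Omega(n)$ runs. The upper bounds hold for every sequence, and the lower bounds hold for all deterministic black-box schemes.

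## I. Introduction

### A. Online Learning with Mixable Losses

At round $t$, a learner outputs $\hat\theta_t$ and suffers $l_t(\hat\theta_t)$. The losses are $\alpha$-mixable [2] if some rule $F$ maps any estimates $\theta_i$ and probabilities $P_i$ to an estimate $\hat\theta$ with

$$e^{-\alpha l_t(\hat\theta)}\ge\sum_iP_ie^{-\alpha l_t(\theta_i)}$$

for every outcome. Logarithms are natural unless a base is shown.

### B. Notion of Regret and Oracle

A switching oracle divides $T$ rounds into $S$ segments of lengths $t_1,\dots,t_S$ and follows one competitor on each. A competitor may be a fixed estimate or an expert whose advice varies. The regret $R_{S,T}$ is the learner's total loss minus the oracle's. Throughout, $2\le S<T$ and

$$n=\frac{T-1}{S-1}.$$

**Definition 1.** *Run $i$* is a copy of the base algorithm started at round $i$, with estimates $\theta_{i,t}$ of finite loss. For a known nonnegative, nondecreasing function $R_B$, every competitor $\theta^*$ and all $t\ge i$,

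$$\sum_{\tau=i}^t\big(l_\tau(\theta_{i,\tau})-l_\tau(\theta^*)\big)\le R_B(t-i+1).$$

We write $R_B\equiv R$ when a single bound $R>0$ is used for all lengths up to $T$.

### C. Problem Definition and Literature Review

Gokcesu and Gokcesu [1] design a mixture in two stages. A hyper-expert scheme specifies the runs and determines the expert regret. A weighting scheme combines the runs and determines the mixture regret. They optimize the two separately and add them. We ask whether this sum belongs to the problem or only to the two-stage design.

If no run is discarded, the regret per switch is about $R+\alpha^{-1}\log n$, as for Fixed Share [3]–[6]. Efficient methods discard runs. Live-and-die coding [7], pruned Follow-the-Leading-History [8], partition tree weighting [10] and the dyadic scheme of [1] keep logarithmically many runs, and pay the base regret logarithmically many times per segment. György, Linder and Lugosi [9] give a general trade-off between these two counts. See [11], [12] for other budgets and [13] for a recent account. All these methods fix the lifetimes in advance.

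Data-dependent pruning appears in [5], with guarantees for stochastic sources, and in changepoint filtering [14]. We know of no earlier black-box rule that preserves the unpruned regret bound on every sequence with a logarithmic pool, even for constant $R$. The table compares leading terms for $\alpha=1$ and $R_B\equiv R$.

| Scheme | Live runs | Regret per switch |
|---|---|---|
| Unpruned pool | $T$ | $R+\log n$ |
| Dyadic pool [1] (cf. [10]) | $\log_2T$ | $R\log_2n+2\log n$ |
| Theorem 4 | $\log_2n$ | $R+\max\{R\log_2n,\ \log n\}$ |
| Proposition 2 | $e^R\log n$ | $R+\log n$ |

Unlike [1], and like [8]–[11], we require the base guarantee at every stopping time.

### D. Contributions and Organization

*1) Section II:* We give a regret bound in which sufficiently well-funded restarts are free.

*2) Section III:* We analyze a fixed pool whose regret is the sum of the two costs.

*3) Section IV:* We give a data-dependent pool in which every restart is free.

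*4) Section V:* We prove lower bounds for both kinds of pool, and deduce the sum law, the maximum law and the separation.

*5) Section VI:* We state what remains open.

## II. Preliminaries

### A. Algorithm Framework

Let $\mathcal N_t\subseteq\mathcal N_{t-1}\cup\{t\}$ be the runs live at round $t$. Stopped runs are not resumed, and past data are not replayed.

**Definition 2.** A *length prior* is a distribution $\pi$ on $\{1,2,\dots,\infty\}$ that is positive at every finite length. Its tail is $\bar\pi(k)=\pi(\{k,k+1,\dots,\infty\})$ and its hazard is $\epsilon(k)=\pi(k)/\bar\pi(k)$. We require a constant $\kappa\ge1$ with

$$\pi(k+k')\le\kappa\,\bar\pi(k+1)\,\pi(k')\qquad(1\le k<\infty,\ 1\le k'\le\infty).\tag{1}$$

Fix $0<\eta\le\alpha$, and start with run $1$ at weight $P_{1,1}=1$. At round $t$, predict by applying $F$ to the live runs with weights $P_{i,t}$. Then compute

$$v_i=\frac{P_{i,t}e^{-\eta l_t(\theta_{i,t})}}{Z_t},\qquad u_i=\big(1-\epsilon(t-i+1)\big)v_i,\qquad u_0=\sum_{i\in\mathcal N_t}\epsilon(t-i+1)v_i,$$

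where $Z_t$ normalizes the $v_i$. The hyper-expert scheme selects a set $\mathcal K_t$ of runs to stop. Each survivor gets $P_{i,t+1}=u_i$, and run $t+1$ starts with

$$P_{t+1,t+1}=u_0+\sum_{i\in\mathcal K_t}u_i.$$

Run-length weighting is taken from [4], [15], [1], and the transfer of weight to the newest run from [7], [9]. The new ingredient is the following accounting.

**Definition 3.** The *price* at round $t$ is $Q_t=\kappa e^{\eta R_B(t)}$. The stop of $i\in\mathcal K_t$ is *paid* if $P_{t+1,t+1}\ge Q_tu_i$.

The *carrier* of a segment is initially the run born at its first round. Whenever the carrier is stopped before the segment ends, the newborn run replaces it.

**Theorem 1.** *Let $U$ be the number of carrier replacements, over all segments, caused by unpaid stops. Then*

$$R_{S,T}\le\sum_{s=1}^SR_B(t_s)+\frac1\eta\left(U\log Q_T+\sum_{s<S}\log\frac1{\pi(t_s)}+\log\frac1{\bar\pi(t_S)}\right).$$

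*Proof.* See Appendix A. ∎

The newborn run inherits the sum of the stopped weights. It needs only $Q_t$ times their maximum, because at most one stopped run is the carrier.

### B. Important Definitions

Optimality is measured in the following game.

**Definition 4.** In the *black-box game*, experts issue distributions on a finite alphabet and the loss is logarithmic, so $\alpha=1$. The base algorithm reads the experts' advice and satisfies $R_B\equiv R$ on every input.

A *scheme with budget $w$* is any deterministic procedure that knows $T,S,R$ and the alphabet. At each round it chooses $\mathcal N_t$ with $|\mathcal N_t|\le w$, receives those runs' predictions, outputs any distribution, and sees the outcome. It does not see the advice. It has a *fixed pool* if the sets $\mathcal N_t$ are the same on all inputs.

**Definition 5.** $V(w)$ is the infimum, over schemes with budget $w$, of the supremum of $R_{S,T}$ over all instances and oracles. $V_{\rm fix}(w)$ is the same quantity restricted to fixed pools.

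## III. A Fixed Pool Approach: A Scheme That Pays the Sum

### A. Hyper-Expert Scheme

We use a hierarchy of the type in [7], [9]. Fix an integer $d\ge2$ and let $J=\lceil\log_dn\rceil$. In this section, number the rounds from $0$. The *level* of the run born at $\tau$ is the largest $j\le J$ with $d^j\mid\tau$. That run is stopped just before the next multiple of $d^{\min\{j+1,J\}}$.

At any time, one run of level $J$ and at most $d-1$ runs of each lower level are live. The budget is therefore $1+(d-1)J$.

### B. Weighting Scheme

Take the geometric prior with hazard $1/n$, which satisfies (1) with $\kappa=1$. The prior terms in Theorem 1 total

$$(S-1)\log n+(T-S)\log\frac n{n-1}\le(S-1)\log(en).\tag{2}$$

**Proposition 1.** *For $R_B\equiv R$ and $\eta=\alpha$,*

$$R_{S,T}\le SR+(S-1)\big(JR+\alpha^{-1}\log(en)\big).$$

*Proof.* Each replacement raises the carrier's level until it reaches $J$. Thus each segment has at most $J-1$ replacements by runs of level below $J$, and the first segment has none. Replacements by runs of level $J$ number at most $(T-1)/d^J\le S-1$ in total. Hence $U\le(S-1)J$, and Theorem 1 applies. ∎

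## IV. A Data-Dependent Approach: A Scheme That Pays the Maximum

### A. Hyper-Expert Scheme

Sort the weights of the $p$ live runs as $u_{(1)}\ge\dots\ge u_{(p)}$. Put $u_{(p+1)}=0$ and

$$M_j=u_0+\sum_{r\ge j}u_{(r)}.$$

**Stopping rule.** Find the smallest $j^*\le p+1$ with $Q_tu_{(j^*)}\le M_{j^*}$, and stop every run of rank $j^*$ or later.

**Theorem 2.** *Under this rule every stop is paid, so $U=0$. With $\epsilon_t=\min_{k\le t}\epsilon(k)$,*

$$(1-1/Q_t)^{|\mathcal N_{t+1}|-1}\ge\epsilon_t,\qquad\text{and hence}\qquad|\mathcal N_{t+1}|\le1+Q_t\log(1/\epsilon_t).$$

*Proof.* The newborn run has weight $M_{j^*}\ge Q_tu_{(j^*)}$, and no stopped run is heavier than $u_{(j^*)}$. So every stop is paid.

The new pool has $j^*$ runs. For $j<j^*$ we have $u_{(j)}>M_j/Q_t$, so $M_{j+1}<(1-1/Q_t)M_j$. Since $M_1=1$ and $M_{j^*}\ge u_0\ge\epsilon_t$, the first inequality follows. The second uses $1-x\le e^{-x}$. ∎

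### B. Weighting Scheme

*1) Tuned Design:* Use the geometric prior with hazard $1/n$, and $\eta=\alpha$.

**Proposition 2.** *With at most $1+e^{\alpha R_B(T)}\log n$ live runs,*

$$R_{S,T}\le\sum_sR_B(t_s)+\frac{S-1}\alpha\log(en).$$

*Proof.* Combine Theorems 1 and 2 with (2). ∎

*2) Parameter-Free Design:* Use $\eta=\alpha$ and the weights $\pi(k)=1/(2k\log^2(ek))$ of [1, Sec. IV]. Put the unused mass at $\infty$.

**Theorem 3.** *This design needs neither $S$ nor $T$. After round $t$ it keeps at most $1+9e^{\alpha R_B(t)}\log(2t\log^2(et))$ runs. For concave $R_B$ and all $S,T$,*

$$R_{S,T}\le SR_B\Big(\frac TS\Big)+\frac S\alpha\Big(\log\frac{2T}S+2\log\log\frac{eT}S\Big).$$

*Proof.* Bounding the terms with $k\ge3$ by an integral gives

$$\sum_{k<\infty}\pi(k)\le\frac12+\frac1{4\log^2(2e)}+\frac1{2\log(2e)}<\frac89.$$

Thus $\bar\pi\ge1/9$. Since $\pi$ decreases on finite lengths, (1) holds with $\kappa=9$, and $\epsilon_t\ge\pi(t)$. Apply Theorems 1 and 2, the inequality $\bar\pi\ge\pi$, and Jensen's inequality. ∎

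This is the bound obtained in [1] from a quadratic pool. For bounded $R_B$ it now takes $O(\log t)$ runs. Both penalties of the dyadic scheme disappear: the factor $2$ in the mixture regret and the factor $\log_2(T/S)$ in the expert regret.

**Remark 1.** Losses that are $\sigma$-strongly convex with gradient norms at most $G$ are $(\sigma/G^2)$-mixable. Gradient descent has $R_B(t)=\frac{G^2}{2\sigma}(1+\log t)$ on them [19]. Theorem 3 then gives the unpruned bound with $O(\sqrt t\log t)$ runs, in any dimension.

*3) Budgeted Design:* Lowering $\eta$ lowers the price. Given $R_B\equiv R$ and $w\ge2$, use hazard $1/n$ and

$$Q=\big(1-n^{-1/(w-1)}\big)^{-1}\ge\frac{w-1}{\log n},\qquad\eta=\min\Big\{\alpha,\frac{\log Q}R\Big\}.$$

**Theorem 4.** *This design keeps at most $w$ runs, and*

$$R_{S,T}\le SR+(S-1)\log(en)\max\Big\{\frac1\alpha,\frac R{\log Q}\Big\}.$$

*Proof.* Since $Q_t\le Q$, Theorem 2 gives $n^{-(|\mathcal N_{t+1}|-1)/(w-1)}\ge1/n$, so $|\mathcal N_{t+1}|\le w$. The regret follows from Theorem 1 and (2). ∎

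Taking $w=1+\lceil\log_2n\rceil$ gives $Q\ge2$, which is the third row of the table.

## V. Optimality: The Sum Law and the Maximum Law

### A. Lower Bounds

Assume $R\ge\log5$, and define

$$N=\lfloor e^R\rfloor,\qquad\rho=\log(N-3),\qquad m(w,h)=\binom{w+h+1}h.$$

Then $\max\{\log2,\,R-\log3\}\le\rho\le R$.

**Theorem 5.** *Let $h\ge0$ be an integer and $m=m(w,h)$. If $m+2\le n$, then*

$$V(w)\ge S\rho+(S-1)\Big(h\rho+\log\Big\lfloor\frac n{m+2}\Big\rfloor\Big).\tag{3}$$

*If $m<\lfloor n\rfloor$, then*

$$V_{\rm fix}(w)\ge S\rho+(S-1)\big(h\rho+\log(\lfloor n\rfloor-m)\big).\tag{4}$$

*Both hold when the base algorithm is the uniform Bayes mixture of $N$ experts.*

*Proof.* See Appendix B. ∎

Forcing $h$ extra relearnings takes $m$ rounds. Against a data-dependent pool, this divides the adversary's number of choices for a switch by $m$. Against a fixed pool, it only subtracts $m$.

### B. Minimax Regret

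**Theorem 6.** *Let $n\to\infty$ with $w/\log n\to\infty$ and $w=n^{o(1)}$. The parameters $S\ge2$ and $R\ge\log5$ may vary arbitrarily. Put*

$$E=\frac{R\log n}{\log(w/\log n)},\qquad W=\log n.$$

*Then*

$$\frac{V_{\rm fix}(w)}{S-1}=(1+o(1))(E+W),\qquad\frac{V(w)}{S-1}=(1+o(1))\max\{E,W\}.$$

*Proof.* See Appendix C. ∎

### C. The Budget Needed for Lossless Pruning

Let $V_0=SR+(S-1)\log n$. For $n\ge3$, inequality (3) with $h=0$ shows that no budget achieves regret below $V_0-O(S)$.

**Theorem 7.** *Suppose $5\le e^R\le n$ and $w\ge1$, and fix $C\ge1$.*

1. *If $w\ge1+e^R\log n$, then $V(w)\le V_0+S$.*
2. *If $V(w)\le V_0+CS$, then $w\ge c_C\,e^R(\log n)/R$, where $c_C>0$ depends only on $C$.*
3. *If $V_{\rm fix}(w)\le V_0+CS$, then $w+2\ge(n/4)^{1/h}$, where $h=1+\lfloor(2C+4)/\rho\rfloor$.*

*Proof.* See Appendix D. ∎

For constant $R$, a data-dependent pool therefore needs exactly $\Theta(\log n)$ runs. A fixed pool needs $n^{\Omega(1)}$ runs, and at least $n/4-2$ when $\rho>2C+4$.

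**Remark 2.** The separation also affects the leading constant. Let $R=r\log n$ and $w=\lfloor n^\gamma\rfloor$ with $r,\gamma\in(0,1)$. By (4) with $h=1$, every fixed pool exceeds $V_0$ by $(r-o(1))\log n$ per switch. Prepaid restarts exceed it by $O(1)$ per switch when $\gamma>r$. When $\gamma<r$, (3) shows that every scheme exceeds it by $(r-\gamma-o(1))\log n$ per switch.

## VI. Conclusion

The sum of expert regret and mixture regret is the cost of choosing the pool before seeing the data. When the weights decide which runs to stop, the smaller term disappears to first order. About $e^{\alpha R}\log n$ runs then give the same guarantee as keeping every run.

We have not closed the factor $R$ in Theorem 7, nor found the exact leading constant for all logarithmic or polynomial budgets. The lower bounds concern a uniform bound $R$. They do not cover schemes that randomize, replay old data, or inspect the base algorithm's state.

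## References

[1] K. Gokcesu and H. Gokcesu, "Optimal and efficient algorithms for general mixable losses against switching oracles," arXiv:2108.06411, 2021.

[2] V. Vovk, "A game of prediction with expert advice," *J. Comput. Syst. Sci.*, vol. 56, 1998.

[3] M. Herbster and M. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, 1998.

[4] F. Willems, "Coding for a binary independent piecewise-identically-distributed source," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[5] G. Shamir and N. Merhav, "Low-complexity sequential lossless coding for piecewise-stationary memoryless sources," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[6] D. Adamskiy, W. Koolen, A. Chernov and V. Vovk, "A closer look at adaptive regret," *J. Mach. Learn. Res.*, vol. 17, 2016.

[7] F. Willems and M. Krom, "Live-and-die coding for binary piecewise i.i.d. sources," *ISIT*, 1997.

[8] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," *ICML*, 2009.

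[9] A. György, T. Linder and G. Lugosi, "Efficient tracking of large classes of experts," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] J. Veness, M. White, M. Bowling and A. György, "Partition tree weighting," *DCC*, 2013.

[11] K. Gokcesu and H. Gokcesu, "Near-linear time algorithm with near-logarithmic regret per switch for mixable/exp-concave losses," arXiv:2109.13786, 2021.

[12] Z. Lu and E. Hazan, "On the computational efficiency of adaptive and dynamic regret minimization," arXiv:2207.00646, 2022.

[13] A. Assos, A. Brahmbhatt and E. Hazan, "Tracking a small set of experts in online convex optimization," arXiv:2610.20416, 2026.

[14] P. Fearnhead and Z. Liu, "On-line inference for multiple changepoint problems," *J. R. Stat. Soc. B*, vol. 69, 2007.

[15] W. Koolen and S. de Rooij, "Universal codes from switching strategies," arXiv:1311.6536, 2013.

[16] J. Bentley and J. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, 1980.

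[17] A. Griewank, "Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation," *Optim. Methods Softw.*, vol. 1, 1992.

[18] Y. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[19] E. Hazan, A. Agarwal and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, 2007.

## Appendix A: Proof of Theorem 1

We may assume that the oracle's loss is finite. Jensen's inequality and mixability give

$$Z_t\le\Big(\sum_iP_{i,t}e^{-\alpha l_t(\theta_{i,t})}\Big)^{\eta/\alpha}\le e^{-\eta l_t(\hat\theta_t)}.$$

Fix a segment $[a,b]$ with competitor $\theta^*$, and write $r_t=l_t(\hat\theta_t)-l_t(\theta^*)$. Let $\psi=\bar\pi$ for the last segment and $\psi=\pi$ otherwise. In both cases

$$\psi(k+k')\le\kappa\,\bar\pi(k+1)\,\psi(k'),\tag{5}$$

where the case $\psi=\bar\pi$ follows by summing (1).

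For $t\in[a,b]$, let $c$ be the carrier and $k=t-c+1$ its age. Let $D_t\le R_B(k)$ be its regret against $\theta^*$ on $[c,t]$, and $D_t^-$ its regret on $[c,t-1]$. Define

$$\Phi_t=P_{c,t}\,e^{\eta D_t^-}\frac{\psi(b-c+1)}{\bar\pi(k)},\qquad\Phi_t^+=v_c\,e^{\eta D_t}\frac{\psi(b-c+1)}{\bar\pi(k)}.$$

Then $\Phi_a=P_{a,a}\psi(b-a+1)$ and

$$\Phi_t^+=\Phi_t\,e^{-\eta l_t(\theta^*)}/Z_t\ge\Phi_t\,e^{\eta r_t}.$$

Let $t<b$, and note that $v_c/\bar\pi(k)=u_c/\bar\pi(k+1)$. If $c$ survives, then $\Phi_{t+1}=\Phi_t^+$. If $c$ is stopped, (5) with $k'=b-t$ gives

$$\Phi_t^+\le Q_tu_c\,\psi(b-t),\qquad\text{while}\qquad\Phi_{t+1}=P_{t+1,t+1}\,\psi(b-t).$$

A paid stop thus gives $\Phi_{t+1}\ge\Phi_t^+$. An unpaid stop gives $\Phi_{t+1}\ge\Phi_t^+/Q_T$, because $P_{t+1,t+1}\ge u_c$.

At $t=b$, we have $D_b\le R_B(b-a+1)$. For the last segment, the remaining factor of $\Phi_b^+$ is $v_c\le1$. For any other segment it is $v_c\epsilon(k)\le u_0\le P_{b+1,b+1}$.

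Let $U'$ count the unpaid replacements in this segment, and read $P_{T+1,T+1}$ as $1$. Taking logarithms,

$$\eta\sum_{t=a}^br_t\le\eta R_B(b-a+1)+U'\log Q_T+\log\frac1{\psi(b-a+1)}+\log\frac{P_{b+1,b+1}}{P_{a,a}}.$$

Summed over the segments, the last terms telescope to zero. ∎

## Appendix B: Proof of Theorem 5

### 1) Chains

Rounds $\tau_0<\dots<\tau_h$ form an *$h$-chain* if, for each $j\ge1$, no run born in $[\tau_0,\tau_{j-1}]$ is live at $\tau_j$. The next lemma uses a binomial recursion familiar from dynamization and checkpointing [16], [17].

**Lemma 1.** *Suppose that at each round of an interval $I$, at most $w$ runs born in $I$ are live. Then at most $m(w,h)-1$ rounds of $I$ fail to begin an $h$-chain contained in $I$.*

*Proof.* If $h=0$, no round fails. If $w=0$, only the last $h$ rounds can fail, and $m(0,h)-1=h$.

Otherwise, use induction on $w+h$. Write $I=[a,b]$. Let $s$ be the earliest birth in $I$ of a run live at $b$, with $s=b$ if there is none.

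Run $s$ occupies one place throughout $(s,b]$, so at most $m(w-1,h)-1$ rounds there fail. Every $(h-1)$-chain in $[a,s)$ extends by $b$, so at most $m(w,h-1)-1$ rounds there fail. Counting $s$ itself and applying Pascal's identity gives the bound. ∎

### 2) Common construction

Let $K=N-2$. The alphabet is $\{0,\dots,K\}$ and the experts are $0,\dots,N-1$. The base algorithm is their uniform Bayes mixture, whose regret is at most $\log N\le R$. Let $\nu$ be uniform on $\{1,\dots,K\}$, and fix $q\in(0,1)$.

Time is divided into blocks. In each block, expert $0$ and one *incumbent* are passive. The other $K$ experts form the active set $A$. There are two kinds of round.

- In a *flat* round, all experts predict $\nu$ and the outcome is nonzero.
- In a *test* round, active experts predict $\nu$ and passive experts predict $(1-q)\delta_0+q\nu$. Outcome $0$ removes all posterior mass from $A$ in every live run.

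Consider a round with outcome $x\ne0$ and a set $G$ of at most $K$ experts, all predicting $\nu$. To *tilt $G$ toward $g\in G$*, change their advice as follows. Expert $g$ gives probability $|G|/K$ to $x$, and the other members give it zero. Each spreads its remaining mass evenly over the other nonzero symbols.

The average advice of $G$ is still $\nu$. So a tilt does not change the prediction of any run whose posterior is constant on $G$. Expert $0$ is never tilted and never has zero likelihood, so all posteriors are defined.

Round $1$ is flat and forms its own block. In it we tilt $\{1,\dots,K\}$ toward expert $1$, who is the first incumbent and the oracle's first competitor. Any rounds after the last block are flat.

Fix a scheme. Each construction below prescribes $Y$ possible sets of positions for the outcome $0$. Let $\mathcal X$ contain all outcome sequences with one of these zero sets. To each $x\in\mathcal X$ we attach advice and an $S$-segment oracle with three properties.

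- **(a)** The untilted advice at round $t$ is determined by $x_{<t}$. The tilts in a block are determined by the outcomes up to the end of that block.
- **(b)** The tilts in a block change nothing that the scheme sees during that block.
- **(c)** The oracle gives probability $1-q$ to each zero outcome and at least $1/K$ to each nonzero outcome. It gives at least $(K-1)/K$ to $S+(S-1)h$ of the nonzero outcomes.

By (a) and (b), the scheme's prediction at round $t$ is a function of $x_{<t}$. Its likelihoods therefore satisfy $\sum_{x\in\mathcal X}\hat P(x)\le1$. By (c), the oracle's likelihoods satisfy

$$\sum_{x\in\mathcal X}P^*(x)\ge Y(1-q)^T(K-1)^{S+(S-1)h}.$$

As in Shtarkov's argument [18], some $x$ has $P^*(x)/\hat P(x)$ at least this large. Since $\log(K-1)=\rho$, letting $q\to0$ shows that the worst-case regret is at least

$$\big(S+(S-1)h\big)\rho+\log Y.\tag{6}$$

### 3) Data-dependent pools

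After round $1$, use $L=(S-1)\lfloor n/(m+2)\rfloor$ blocks. Each consists of a test with outcome $0$, then $m$ flat rounds, then a final test. Exactly $S-1$ final tests have a nonzero outcome. Thus

$$Y=\binom L{S-1}\ge\Big\lfloor\frac n{m+2}\Big\rfloor^{S-1}.$$

Given $x$, construct the advice block by block. Simulate the scheme through the current block's flat rounds with no tilts in that block. By Lemma 1, these $m$ rounds contain an $h$-chain. Take the lexicographically first, $\tau_0<\dots<\tau_h$.

Let $g'$ and $g$ be the two smallest members of $A$, and put $G=A\setminus\{g'\}$. Insert the following tilts.

- Unless $\tau_0$ is the block's first flat round, tilt $A$ toward $g'$ at round $\tau_0-1$.
- At each $\tau_j$, tilt $G$ toward $g$.

If the final outcome is nonzero, the oracle switches to $g$ at $\tau_0$, and $g$ is the next block's incumbent. Otherwise the oracle and the incumbent stay unchanged. Properties (a) and (c) hold by construction.

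We prove (b) by induction over the rounds. As long as its view is unchanged, the scheme keeps the simulated pool. There are three cases to check.

- *At the tilt in round $\tau_0-1$.* A live run that saw the opening test has zero mass on $A$. Any later run has a uniform posterior. Both are constant on $A$.
- *At $\tau_j$.* A live run born before $\tau_0$ has zero mass on $G$, because of round $\tau_0-1$. Any other live run has seen no tilt, by the chain property, so its posterior is uniform. Both are constant on $G$.
- *At the final test.* Every live run predicted $\nu$ throughout the flat rounds, as did the passive experts. The tilts have therefore not changed its passive posterior mass, which determines its prediction.

In all other flat rounds every expert predicts $\nu$. This proves (b), and (6) gives (3).

### 4) Fixed pools

After round $1$, use $S-1$ blocks of $\lfloor n\rfloor$ rounds. Each opens with a test whose outcome is $0$. By Lemma 1, at least $\lfloor n\rfloor-m$ of its remaining rounds begin an $h$-chain within the block. Fix one chain for each such round. Because the pool is fixed, these choices do not depend on the outcomes.

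Tests continue up to and including the block's first nonzero outcome. That outcome may occur at any of the chain beginnings $\tau_0$. The rest of the block is flat. Hence $Y\ge(\lfloor n\rfloor-m)^{S-1}$.

Tilt $A$ toward its smallest member $g$ at $\tau_0,\dots,\tau_h$. The oracle switches to $g$ at $\tau_0$, and $g$ is the next block's incumbent. Properties (a) and (c) hold by construction.

At any $\tau_j$, a live run born before $\tau_0$ has zero mass on $A$, since it saw outcome $0$ at $\tau_0-1$. By the chain property, any other live run has seen only untilted flat rounds, so its posterior is uniform. This proves (b), and (6) gives (4). ∎

## Appendix C: Proof of Theorem 6

Let $y=w/W$ and $H=W/\log y$, so that $E=RH$. The hypotheses give $H\to\infty$ and $H=o(W)$. In particular, $SR/(S-1)\le2R=o(E)$.

*Upper bounds.* In Theorem 4, $\log Q\ge(1-o(1))\log y$, which gives the bound on $V$.

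In Proposition 1, take $d=\lfloor y\rfloor$. Then $J=(1+o(1))H$, and the budget is at most $dJ\le w$ for large $n$. This gives the bound on $V_{\rm fix}$.

*Lower bounds.* Fix $\delta\in(0,1)$ and take $h=\lfloor(1-\delta)H\rfloor$. Since $w/h=O(y\log y)$,

$$\log m\le h\log\frac{e(w+h+1)}h\le(1-\delta+o(1))W.$$

Thus $m=o(n)$. Also,

$$h\rho\ge h(R-\log3)\ge(1-\delta-o(1))E-o(W).$$

By (4), $V_{\rm fix}/(S-1)\ge h\rho+W-o(1)$. By (3), $V/(S-1)\ge h\rho$. By (3) with $h=0$, we also have $V/(S-1)\ge W-O(1)$. Letting $\delta\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 7

Part 1 follows from Proposition 2. For the other parts, put $C'=2C+4$. We use $S\le2(S-1)$ and $\rho\ge R-\log3$.

*Part 2.* If $m+2\le n$, then $\lfloor n/(m+2)\rfloor\ge n/(6m)$. Since $2\log3+\log6<4$, the hypothesis and (3) imply

$$h\rho-\log m(w,h)\le C'\qquad\text{whenever }m(w,h)+2\le n.\tag{7}$$

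If $w+4>n$, then $w>n/5\ge e^R(\log n)/(5R)$, because $x/\log x$ increases for $x\ge e$. So assume $w+4\le n$, and set $z=3(w+1)e^{-\rho}$. Applying (7) with $h=1$ gives $z\ge e^{-C'}$.

Let $\xi=\frac32e^{-\rho}\le\frac34$. We have $m(w,h)\,\xi^h(1-\xi)^{w+1}\le1$ and $-\log(1-\xi)\le2\xi$. Therefore

$$\log m(w,h)\le h\rho-h\log\tfrac32+z.$$

Choose $h=\lfloor(\log n-z-\log3)/\rho\rfloor$. If $h\ge0$, then $m+2\le3m\le n$, and (7) gives $h\log\frac32\le z+C'$. This last inequality is trivial if $h<0$. In either case,

$$\frac{\log n}\rho\le1+\frac{z+C'}{\log(3/2)}+\frac{z+\log3}{\log2}=O_C(z).$$

Finally, $w\ge ze^\rho/6$, $e^\rho\ge e^R/3$ and $\rho\le R$. Together these give the claim.

*Part 3.* For the stated $h$, we have $h\rho>C'$. If $2m\le\lfloor n\rfloor$, then $\lfloor n\rfloor-m\ge n/4$, and (4) would give

$$h\rho\le2C+2\log3+\log4<C',$$

a contradiction. Hence

$$\frac n4\le m=\prod_{j=1}^h\frac{w+1+j}j\le(w+2)^h.\qquad∎$$
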